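# Online Active Learning with Limited Budgets and Hidden Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order online active learners use a $d\times d$ covariance matrix to decide which labels to buy. To save memory, Zhang et al. replace this matrix with a low-rank sketch. We ask whether a query rule can trust a sketch when the stream reacts to the queries, as it may in fraud or intrusion detection. The answer depends on whether the sketch is visible. We propose a learner whose sketch is hidden and has only $\tilde O(\sqrt d)$ rows. For any strongly monotone generalized linear label model and any fixed margin, it buys $O(d^2)$ labels and makes $O(d)$ mistakes outside the margin, however long the adaptive stream is. To our knowledge, this is the first such guarantee with subquadratic memory. We also prove that secrecy is necessary. Every learner with a visible memory of $o(d^2)$ bits and budget $B\ge d$ can be forced into $\Omega(T/B)$ such mistakes in $T$ rounds.

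## 1 Introduction

Many monitoring systems classify a long stream of items but can afford to label only a few of them. Online active learning studies how to spend such a budget. The task is hardest when the important class is rare, because random queries will seldom find it.

A good query rule should therefore notice when an input differs from those labeled so far. Second-order rules do this through the variance $x^\top\Sigma_t x$. Under a linear or generalized linear label model, they need only polylogarithmically many labels in the stream length $T$ when the stream has a margin [2], [3], [4]. The price is $d^2$ memory and $d^2$ time per round.

Zhang et al. [1] use this variance in OA3, a learner for imbalanced streams with a hard budget. To reduce its cost, they propose diagonal and sketched variants (OA3$_{diag}$, SOA3 and SSOA3). In these variants the approximation affects both the update and the choice of labels. Their theorems concern only the full-matrix version.

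In applications such as fraud detection, the source of the data can see which items are audited and adapt to this. This suggests a question: **can a query rule trust a sketch when the stream reacts to its queries?**

The standard tools do not settle it. Low-rank sketches lose the directions they discard [5], [6]. Random norm sketches with $m$ rows can be broken by about $m^2$ adaptive inputs [7], [8], [9]. Differential privacy protects a sketch through $B$ visible alarms by using about $\sqrt B$ copies [10]. But the known label bound on adaptive streams has order $d^2$ [3], so this would again require $d$ rows.

In this paper, we propose the Hidden-Sketch Active (**HSA**) learner, which needs only about $\sqrt{B/d}$ rows. The key observation is that most of the sketch need not stay secret. Only its action on the unknown target vector matters. A query leaks information about this action only to the extent that it also reduces the error along the target. The total leak is therefore controlled by the number of labels per dimension.

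We then show that no visible sketch can do the same. Table 1 summarizes the results. A *clear mistake* is a disagreement with the target classifier on an input outside its margin.

**Table 1.** Adaptive streams with a constant margin.

| Learner | Memory | Labels | Clear mistakes |
|---|---|---|---|
| Full covariance [3] | $\tilde O(d^2)$ | $\tilde O(d^2)$ | $\tilde O(d)$ |
| **HSA (Theorem 2)** | $\tilde O(d^{3/2})$ | $O(d^2)$ | $O(d)$ |
| **Any visible memory (Theorem 4)** | $o(d^2)$ | $B\ge d$ | $\Omega(T/B)$ |

The first row is for the linear model. The last row allows inputs inside the margin, as does our upper bound.

Section 2 presents the problem and the algorithm, and Section 3 states its guarantees. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in Appendix A and related work is in Appendix B.

## 2 Setup and Algorithm

We first describe the protocol. We then give the scheme of HSA, followed by its update rule and its query strategy.

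### 2.1 Problem Formulation

In round $t=1,\dots,T$, the environment presents $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. The learner outputs a query decision $Z_t\in\{0,1\}$ and a prediction $\hat y_t\in\{-1,+1\}$. A label $y_t\in[-1,1]$ is then drawn, and the learner sees it only if $Z_t=1$. At most $B$ queries are allowed.

Conditionally on everything that precedes it, the label satisfies
$$\mathbb E[y_t]=\psi(u^\top x_t).$$
The target $u$ is unknown, fixed in advance, and satisfies $\|u\|\le1$. The link $\psi:[-1,1]\to[-1,1]$ is known, and for some $\kappa>0$,
$$\psi(a)-\psi(b)\ge\kappa(a-b)\qquad\text{whenever }a\ge b .$$
This covers the linear model $\psi(a)=a$ and logistic models with any scale and offset.

The environment is **adaptive**. It knows $u$, and it may choose $x_t$ and the law of $y_t$ using all earlier inputs, labels, queries, predictions and weight vectors. It does not see the learner's sketch or coins.

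Fix a threshold $\theta$, and let $y_t^*=+1$ if $u^\top x_t\ge\theta$ and $y_t^*=-1$ otherwise. For binary labels and $\psi(\theta)=\frac{1-\rho}{1+\rho}$, this rule is optimal when a false negative costs $\rho$ times as much as a false positive. For a margin $\varepsilon\in(0,1]$, round $t$ is a **clear mistake** if $\hat y_t\ne y_t^*$ and $|u^\top x_t-\theta|>\varepsilon$.

For binary labels we also use the two metrics of [1]. Suppose there are $T_p$ positives and $T_n$ negatives, of which $M_p$ and $M_n$ are misclassified. With nonnegative weights,
$$sum=\alpha_p\Big(1-\frac{M_p}{T_p}\Big)+\alpha_n\Big(1-\frac{M_n}{T_n}\Big),\qquad cost=c_pM_p+c_nM_n .$$

### 2.2 Algorithm Scheme

HSA keeps a *teacher* $w_t\in\mathbb R^d$, a *student* $\mu_t\in\mathbb R^d$ and a hidden sketch $S_t\in\mathbb R^{m\times d}$.

Let $\delta\in(0,1)$ be a failure probability, and let $R\ge1$ be a bound on the teacher's total squared error, specified in Section 3. Let $q$ be the smallest even integer with $q\ge\ln(5T/\delta)$. Set
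$$\eta=\frac{\varepsilon^2}{4R},\qquad \tau=\frac{\varepsilon}{120},\qquad \lambda=\frac{2q}{\tau},\qquad m=\Big\lceil\frac{\lambda q^{3/2}}{\sqrt\eta}\Big\rceil=\Big\lceil\frac{480\,q^{5/2}\sqrt R}{\varepsilon^2}\Big\rceil. \tag{1}$$
In particular, $m\ge16q$.

> **Algorithm 1: Hidden-Sketch Active (HSA) learning**
>
> Set $w_1=\mu_1=0$. Draw $S_1$ with independent $\mathcal N(0,1)$ entries and keep it hidden.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and compute $\sigma_t=\|S_tx_t\|/\sqrt m$.
> 2. Draw $Z_t=1$ with probability $\pi_t=\big(1+e^{-\lambda(\sigma_t-\tau)}\big)^{-1}$. If $B$ labels have already been bought, set $Z_t=0$.
> 3. Let $p_t=w_t^\top x_t$ if $Z_t=1$, and $p_t=\mu_t^\top x_t$ otherwise. Predict $+1$ exactly when $p_t\ge\theta$.
> 4. If $Z_t=1$, obtain $y_t$ and apply (2), (3) and (4). Otherwise change nothing.

### 2.3 Teacher–Student Update Rule

On a queried round, the teacher takes a projected gradient step as in [11]. The student takes a least-squares step toward the teacher's score:
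$$w_{t+1}=\Pi\big(w_t+\beta\,(y_t-\psi(w_t^\top x_t))\,x_t\big), \tag{2}$$
$$\mu_{t+1}=\mu_t+\eta\,(w_t^\top x_t-\mu_t^\top x_t)\,x_t. \tag{3}$$
Here $\Pi$ is the projection onto the unit ball and $\beta=1/(2\sqrt B)$.

The teacher handles the link and the noise, but it is accurate only on average. The student's dynamics are linear, so a sketch can track its error. Define
$$M_1=I,\qquad M_{t+1}=M_t\,(I-Z_t\eta\,x_tx_t^\top),\qquad \gamma_t=(w_t-u)^\top x_t .$$
The matrix $M_t$ is used only in the analysis. We will show that $u-\mu_t$ stays close to $M_t^\top u$.

### 2.4 Hidden Query Strategy

On a queried round, the sketch is updated by
$$S_{t+1}=S_t-\eta\,(S_tx_t)\,x_t^\top, \tag{4}$$
so that $S_t=S_1M_t$. This is the Oja step of SOA3 with its sign reversed and without orthonormalization. It keeps the directions that have not yet been learned.

The statistic $\sigma_t$ is meant to estimate $\|M_tx_t\|$. Because $x_t$ and $M_t$ depend on $S_1$ through the earlier queries, we do not claim that this estimate is accurate. Section 3 proves a weaker property that suffices.

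Call the algorithm *uncapped* if the budget test in Step 2 is removed. Put $C_0=460800$.

**Proposition 1.** *With probability at least $1-2\delta/5$, the uncapped algorithm makes at most $C_0\,dR/\varepsilon^4$ queries.*

**Complexity Analysis.** HSA stores $O(md)$ numbers and takes $O(md)$ time per round. On an input with $s$ nonzero entries, Step 1 and updates (3) and (4) take $O(ms)$ time. Logarithmically many bits per number suffice (Appendix A.7).

## 3 Theoretical Analysis

We begin with two lemmas. The first controls the update rule.

**Lemma 1.** *(a) For every $t$,*
$$\|\mu_t-u+M_t^\top u\|^2\le\eta\sum_{j<t}Z_j\gamma_j^2 .$$
*(b) With probability at least $1-\delta/5$, the sum of $\gamma_t^2$ over the first $B$ queried rounds is at most*
$$\frac{4\sqrt B}{\kappa}+\frac{2\ln(5/\delta)}{\kappa^2}. \tag{5}$$

The second lemma is the main step. It says that the environment cannot find an input on which the student is biased while the sketch stays quiet. Let $\hat u$ be a unit vector with $u=\|u\|\hat u$, and put $a_t=\hat u^\top M_tx_t$.

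**Lemma 2.** *For the uncapped algorithm, every adaptive environment and every $t$,*
$$\Pr\big(|a_t|\ge\varepsilon/2\ \text{ and }\ \sigma_t\le3\tau/2\big)\le3^{-q}.$$

These lemmas give a guarantee for any teacher.

**Theorem 1.** *Run HSA with any teacher that does not read the sketch or the query coins. Suppose that, with probability at least $1-\delta/5$, the sum of $\gamma_t^2$ over the first $B$ queried rounds is at most $R$. Suppose also that $B\ge C_0dR/\varepsilon^4$. Then, against every adaptive environment, with probability at least $1-\delta$:*

1. *the budget never blocks a query;*
2. *every unqueried round satisfies $|\mu_t^\top x_t-u^\top x_t|\le\varepsilon$;*
3. *there are at most $R/\varepsilon^2$ clear mistakes.*

**Remark.** For $B$ of order $dR/\varepsilon^4$, equation (1) gives $m=\tilde O(\sqrt{B/d})$. The sketch thus withstands $B=\tilde\Omega(dm^2)$ visible alarms. This does not contradict the $m^2$-query attacks of [8], [9], because we protect only the direction of $u$.

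Next we insert the teacher (2).

**Theorem 2.** *Let $\ln(5/\delta)\le d$. Take $B=\lceil64C_0^2d^2/(\kappa^2\varepsilon^8)\rceil$ and let $R$ be the quantity (5). Then the conclusions of Theorem 1 hold. HSA uses*
$$O\Big(\frac{d^2}{\kappa^2\varepsilon^8}\Big)\text{ labels}\qquad\text{and}\qquad O\Big(\frac{d^{3/2}\ln^{5/2}(5T/\delta)}{\kappa\,\varepsilon^4}\Big)\text{ stored numbers},$$
*and with probability at least $1-\delta$ it makes $O\big(d/(\kappa^2\varepsilon^6)\big)$ clear mistakes.*

**Remark.** Other label models change only $R$ (see Appendix A.2).

- If the environment may overwrite $C$ labels arbitrarily, (5) increases by $8C/\kappa$. So $O(d)$ corruptions leave all orders unchanged.
- If $y_t=\psi(u^\top x_t)$ exactly and $\psi$ is $L$-Lipschitz, the step $\beta=1/L$ gives $R=L/\kappa$. The number of rows then does not depend on $d$.

Finally, we bound the two cost-sensitive metrics. Let $sum^*$ and $cost^*$ be their values for the predictions $y_t^*$. Let $N_\varepsilon$ be the number of rounds with $|u^\top x_t-\theta|\le\varepsilon$.

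**Theorem 3.** *Suppose the labels are binary and $T_p,T_n\ge1$. On the event of Theorem 1,*
$$sum\ge sum^*-\max\Big\{\frac{\alpha_p}{T_p},\frac{\alpha_n}{T_n}\Big\}\Big(N_\varepsilon+\frac R{\varepsilon^2}\Big),$$
$$cost\le cost^*+\max\{c_p,c_n\}\Big(N_\varepsilon+\frac R{\varepsilon^2}\Big).$$

## 4 Lower Bound for Visible Sketches

We now show that the sketch has to be hidden. A learner has **$b$ bits of visible memory** if it carries one of $2^b$ states from round to round, and the environment can read this state before choosing $x_t$. Within a round, the learner may use the index $t$, fresh private coins and unlimited computation. It may update its state on every input, queried or not.

**Theorem 4.** *Let $d\ge32$ be a multiple of $4$, and let $d\le B\le T/2$. Take $\psi(a)=a$, $\theta=0$ and $\varepsilon=1/4$. Consider a learner that makes at most $B$ queries and has $b$ bits of visible memory, where*
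$$b+\log_2T<d^2/128 .$$
*Then there are a target $u$ and an adaptive environment with binary labels on which the learner makes at least $T/(640B)$ clear mistakes in expectation.*

**Remark.** For a fixed initialization, the states of OA3$_{diag}$, SOA3 and SSOA3 are determined by the inputs, queries and labels. The environment of Section 2.1 can therefore reconstruct them. In finite precision, Theorem 4 applies to these algorithms for every parameter setting that meets its memory condition. It applies equally to any other deterministic sketch.

**Remark.** The memory threshold is tight up to logarithmic factors. Run HSA with $m=d$ and the public matrix $S_1=\sqrt d\,I$. Then $\sigma_t=\|M_tx_t\|\ge|a_t|$, so Lemma 2 is trivial and Theorem 1 still holds.

As an example, let $T=d^{10}$ and let $B=\Theta(d^2)$ be as in Theorem 2. With $\tilde O(d^{3/2})$ hidden bits, HSA makes $O(d)$ clear mistakes. Every learner with $o(d^2)$ visible bits and the same budget can be forced to make $\Omega(d^8)$.

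## 5 Conclusion

We have shown when a query rule can rely on a sketch in an adaptive stream. Visible memory must be quadratic in the dimension. A hidden sketch with about $\sqrt d$ rows suffices for every strongly monotone link, and it matches the order in $d$ of the full-matrix label and mistake bounds.

The results have three limits. We assume a label model, whereas the analysis in [1] does not. Our constants are large and our dependence on $\varepsilon$ is worse than that of full-matrix methods, and we report no experiments. Finally, we do not know whether the exponent $3/2$ is optimal for hidden memory.

## Appendix A: Proofs of Theorems

We repeatedly use the following inequality, valid for $\|x\|\le1$ and $0<\eta\le1$:
$$\|z-\eta(z^\top x)x\|^2\le\|z\|^2-\eta(z^\top x)^2. \tag{6}$$
For a random vector $X$, we write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

### A.1 Proof of Proposition 1

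The variable $\|S_1\|_F^2$ is chi-squared with $md\ge16q$ degrees of freedom. Hence
$$\Pr(\|S_1\|_F^2>2md)\le(2/e)^{md/2}\le e^{-q}\le\delta/5 .$$

If $\sigma_t\le\tau/2$, then $\pi_t\le e^{-\lambda\tau/2}=e^{-q}$. So the probability that any such round is queried is at most $Te^{-q}\le\delta/5$.

Suppose neither event occurs. Applying (6) to each row, every query lowers $\|S_t\|_F^2$ by at least $\eta m\sigma_t^2>\eta m\tau^2/4$. The number of queries is therefore at most $8d/(\eta\tau^2)=C_0dR/\varepsilon^4$. ∎

### A.2 Proof of Lemma 1

**(a)** Put $n_t=\mu_t-u+M_t^\top u$. Then $n_1=0$, and $n_t$ does not change on unqueried rounds. On a queried round, let $e=n_t^\top x_t$. By (3),
$$n_{t+1}=n_t+\eta(\gamma_t-e)x_t .$$
Since $\eta\|x_t\|^2\le1$,
$$\|n_{t+1}\|^2\le\|n_t\|^2+2\eta e(\gamma_t-e)+\eta(\gamma_t-e)^2=\|n_t\|^2+\eta(\gamma_t^2-e^2).$$
Summing gives (a).

**(b)** Put $\xi_t=y_t-\psi(u^\top x_t)$. Projection does not increase the distance to $u$. So on a queried round, strong monotonicity of $\psi$ gives
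$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+2\beta\xi_t\gamma_t-2\beta\kappa\gamma_t^2+4\beta^2 .$$
Summing over the first $B$ queried rounds yields
$$\kappa\sum\gamma_t^2\le2\sqrt B+\sum\xi_t\gamma_t .$$

Each $\xi_t$ is conditionally centered and lies in an interval of length $2$. By Hoeffding's lemma,
$$\exp\sum_{j\le t}Z_j\big(\kappa\xi_j\gamma_j-\kappa^2\gamma_j^2/2\big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta/5$,
$$\sum\xi_t\gamma_t\le\frac\kappa2\sum\gamma_t^2+\frac{\ln(5/\delta)}\kappa .$$
Combining the two bounds gives (5). ∎

For the remark after Theorem 2, note that an overwritten label changes $\xi_t\gamma_t$ by at most $4$. For exact labels, put $\Delta=\psi(w_t^\top x_t)-\psi(u^\top x_t)$, so that $\Delta^2\le L\Delta\gamma_t$. With $\beta=1/L$, each query lowers $\|w_t-u\|^2$ by at least $2\beta\Delta\gamma_t-\beta^2\Delta^2\ge\kappa\gamma_t^2/L$.

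### A.3 Proof of Lemma 2

**Step 1: Isolate the secret.** Write
$$S_1=g\hat u^\top+S_\perp,\qquad g=S_1\hat u\sim\mathcal N(0,I_m).$$
The matrix $S_\perp$ is independent of $g$. Then
$$S_jx_j=a_jg+h_j,\qquad h_j=S_\perp M_jx_j .$$

Condition on $S_\perp$, on the coins of the environment and the teacher, and on independent uniform variables that generate the labels. All of these are independent of $g$ and of the query coins. The sketch affects the interaction only through the query bits. Therefore $x_j$, $M_j$, $a_j$ and $h_j$ are now deterministic functions of $Z_1,\dots,Z_{j-1}$.

Fix $t$ and let $Z=(Z_1,\dots,Z_{t-1})$. Its conditional law given $g$ is
$$L(z\mid g)=\prod_{j<t}\pi_j^{z_j}(1-\pi_j)^{1-z_j},$$
where $\pi_j$ is the logistic function of $\lambda(\sigma_j-\tau)$ and $\sigma_j=\|a_jg+h_j\|/\sqrt m$.

The function $\log L(z\mid\cdot)$ is Lipschitz. Almost everywhere, the gradient in $g$ of the joint log-density is
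$$D=-g+\lambda W,\qquad W=\sum_{j<t}(Z_j-\pi_j)\nabla\sigma_j,\qquad\|\nabla\sigma_j\|\le\frac{|a_j|}{\sqrt m}. \tag{7}$$

**Step 2: Bound the leak.** Apply (6) to the vectors $M_j^\top\hat u$. On every run,
$$\eta\sum_jZ_ja_j^2\le1. \tag{8}$$
This inequality is why the number of rows does not have to grow like $\sqrt B$.

Fix $g$, and let $V=\eta\sum_{j<t}\pi_ja_j^2$. Since $\eta a_j^2\le1$, and $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mathbb E\big[e^{-\eta Z_ja_j^2}\mid Z_1,\dots,Z_{j-1},g\big]\le e^{-\eta\pi_ja_j^2/2}.$$
Hence $\mathbb E\exp\big(V/2-\eta\sum_{j<t}Z_ja_j^2\big)\le1$, and (8) gives $\mathbb Ee^{V/2}\le e$. Using $s^k\le(k/e)^ke^s$ with $k=q/2\ge1$, we obtain $\|V\|_{q/2}\le q$.

Given $g$, the sum $W$ is a martingale in $\mathbb R^m$. We use Burkholder's inequality [12]: for $q\ge2$, Hilbert-space martingale differences $d_j$ satisfy
$$\Big\|\sum_j d_j\Big\|_q\le(q-1)\Big\|\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big\|_q .$$
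Since $(Z_j-\pi_j)^2\le Z_j+\pi_j$, the sum of the squared increments of $W$ is at most $(1+V)/(\eta m)$. Therefore
$$\|W\|_q\le(q-1)\sqrt{\frac{q+1}{\eta m}}\le\frac{q^{3/2}}{\sqrt{\eta m}} .$$
This holds for each $g$, and so also after averaging over $g$. By (1), $\lambda\|W\|_q\le\sqrt m$.

As $q$ is even, $\mathbb E\|g\|^q=m(m+2)\cdots(m+q-2)\le(m+q)^{q/2}$. Since $q\le m/16$, we conclude that
$$\|D\|_q\le\sqrt{m+q}+\sqrt m\le2.04\sqrt m. \tag{9}$$

**Step 3: The secret cannot be located.** We prove a high-moment form of the van Trees inequality [13]. Let $c(Z)\in\mathbb R^m$ be any guess of $g$. For $r>0$, put
$$Y=\Big(1-\frac{\|g-c(Z)\|^2}{r^2}\Big)_+ .$$

For each fixed $z$, the vector field $F(g)=(g-c(z))Y^q$ is continuously differentiable and compactly supported. It satisfies $\|F\|\le rY^q$ and
$$\operatorname{div}F=mY^q-2q\frac{\|g-c(z)\|^2}{r^2}Y^{q-1}\ge mY^q-2qY^{q-1}.$$

Integrate by parts against the joint density of $(g,z)$, which is locally Lipschitz in $g$, and sum over the finitely many $z$. This gives $\mathbb E\operatorname{div}F=-\mathbb E[F^\top D]$. Since $Y\le1$, Hölder's inequality yields
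$$m\,\mathbb EY^q\le2q\,\mathbb EY^{q-1}+r\,\mathbb E\big[Y^{q-1}\|D\|\big]\le\|Y\|_q^{q-1}\big(2q+r\|D\|_q\big).$$

Take $r=\sqrt m/20$. By (9),
$$\|Y\|_q\le\frac{2q+r\|D\|_q}{m}\le\frac18+0.102<\frac14 .$$
By Markov's inequality,
$$\Pr\big(\|g-c(Z)\|\le\sqrt m/40\big)=\Pr(Y\ge3/4)\le3^{-q}. \tag{10}$$

**Step 4: A blind spot would locate the secret.** Choose $c(Z)=-h_t/a_t$ when $a_t\neq0$, and $c(Z)=0$ otherwise. If $|a_t|\ge\varepsilon/2$ and $\sigma_t\le3\tau/2=\varepsilon/80$, then
$$\|g-c(Z)\|=\frac{\sqrt m\,\sigma_t}{|a_t|}\le\frac{\sqrt m}{40}.$$
Apply (10) and remove the conditioning of Step 1. ∎

### A.4 Proof of Theorem 1

Run the capped and uncapped algorithms with the same randomness. They agree until the uncapped one requests label number $B+1$. In particular, the hypothesis on the teacher holds for the uncapped run. For that run, exclude the following events.

- There are more than $B$ queries. By Proposition 1, this has probability at most $2\delta/5$.
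- The teacher's bound fails. This has probability at most $\delta/5$.
- The event of Lemma 2 occurs for some $t$. This has probability at most $T3^{-q}\le\delta/5$.
- Some round with $\sigma_t>3\tau/2$ is not queried. This has probability at most $Te^{-q}\le\delta/5$.

Outside these events the two runs coincide, which proves claim 1.

On an unqueried round we have $\sigma_t\le3\tau/2$, and hence $|a_t|<\varepsilon/2$. By Lemma 1(a),
$$|(\mu_t-u)^\top x_t|\le\sqrt{\eta R}+\|u\|\,|a_t|\le\varepsilon .$$
This proves claim 2.

A clear mistake requires $|p_t-u^\top x_t|>\varepsilon$. It can therefore occur only on a queried round with $|\gamma_t|>\varepsilon$. There are at most $R/\varepsilon^2$ such rounds, which proves claim 3. ∎

### A.5 Proofs of Theorems 2 and 3

Note that $\kappa\le1$. With the stated $B$ and $\ln(5/\delta)\le d$,
$$\frac{C_0d}{\varepsilon^4}\cdot\frac{4\sqrt B}\kappa\le\frac B2,\qquad\frac{C_0d}{\varepsilon^4}\cdot\frac{2\ln(5/\delta)}{\kappa^2}\le\frac B2 .$$
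So $B\ge C_0dR/\varepsilon^4$, and Lemma 1(b) supplies the other hypothesis of Theorem 1. Moreover $R=O(d/(\kappa^2\varepsilon^4))$. Substituting this into (1) and into claim 3 proves Theorem 2.

For Theorem 3, the predictions $\hat y_t$ and $y_t^*$ differ on at most $N_\varepsilon+R/\varepsilon^2$ rounds. Each such round changes $sum$ by at most $\max\{\alpha_p/T_p,\alpha_n/T_n\}$, and $cost$ by at most $\max\{c_p,c_n\}$. ∎

### A.6 Proof of Theorem 4

Put $n=d/4$ and $p=2B/T$. For a round $t$ and a state $s$, let $Q_{t,s}$ be the set of unit vectors that the learner would query with probability less than $p$.

A *frame* is an orthonormal tuple $F=(f_1,\dots,f_n)$. Let $V_F$ be the orthogonal complement of its span. Call the index $i$ *exposed* at $(t,s)$ if some $x\in Q_{t,s}$ has $|f_i^\top x|>1/2$. Say that $(t,s)$ *guards* $F$ if both of the following hold:

- $Q_{t,s}$ contains all unit vectors of $V_F$;
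- fewer than $n/2$ indices are exposed.

**Step 1: Some frame is never guarded.** Suppose $(t,s)$ guards a frame $F_0$, and let $P$ be the projection onto $V_{F_0}$. All unit vectors of $V_{F_0}$ lie in $Q_{t,s}$. So every frame guarded by $(t,s)$ has at least $\lceil n/2\rceil$ indices with $\|Pf_i\|\le1/2$.

We use [14, Lemma 2.2]. Let $f$ be uniform on the unit sphere in dimension $N$, and let $P'$ be a projection of rank $k<N$. Then for $0<c<1$,
$$\Pr\big(\|P'f\|^2\le ck/N\big)\le\exp\big(k(1-c+\ln c)/2\big).$$

Draw $F$ uniformly, and let $i\le\lceil n/2\rceil$. Given $f_1,\dots,f_{i-1}$, the vector $f_i$ is uniform on the unit sphere of their orthogonal complement. This complement has dimension $N$ with $7d/8\le N\le d$. It meets $V_{F_0}$ in a subspace of dimension $k$ with $5d/8\le k\le3d/4$. Taking $c=2/5$, the conditional probability that $\|Pf_i\|\le1/2$ is at most $e^{-0.098d}\le2^{-d/8}$.

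The vectors $f_i$ are exchangeable, and there are at most $2^n$ index sets. So the frames guarded by $(t,s)$ lie in a set of probability at most
$$2^n\,2^{-(d/8)(n/2)}=2^{d/4-d^2/64}\le2^{-d^2/128}.$$
There are only $T2^b<2^{d^2/128}$ pairs $(t,s)$. Hence some frame $F$ is guarded by none of them. Fix this frame.

**Step 2: The environment.** The candidate targets are the $2n$ vectors $\pm f_i/2$. Labels are $\pm1$ with mean $u^\top x_t$. Define
$$U_{i,t}=\sum_{j<t}Z_jy_j\frac{f_i^\top x_j}2,\qquad K_{i,t}=\sum_{j<t}Z_j\frac{(f_i^\top x_j)^2}4,\qquad N_0=\Big\lfloor\frac{nT}{12B}\Big\rfloor .$$
The assumptions give $nT/(24B)\le N_0\le T/48$.

The environment follows the rule below, which does not depend on $u$. Let $s$ be the current state.

1. If $N_0$ probes have been made, present $x_t=0$.
2. Otherwise, if some unit vector of $V_F$ lies outside $Q_{t,s}$, present it. Call this round a *decoy*.
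3. Otherwise at least $n/2$ indices are exposed. Choose an exposed index $i_t$ that minimizes $U_{i,t}^2+K_{i,t}$, and present a vector $x_t\in Q_{t,s}$ with $|f_{i_t}^\top x_t|>1/2$. Call this round a *probe*.

**Step 3: The run with $u=0$.** Each decoy is queried with probability at least $p$. So the expected number of decoys is at most $B/p=T/2$. If fewer than $N_0$ probes occur, there are more than $47T/48$ decoys. This has probability at most $24/47$.

The process $\Phi_t=\sum_i(U_{i,t}^2+K_{i,t})$ is a nonnegative submartingale that changes only on queried probes. Each probe is queried with probability less than $p$, and $\sum_i(f_i^\top x_t)^2\le1$. Hence
$$\mathbb E\Phi_{T+1}=2\,\mathbb E\sum_iK_{i,T+1}\le\frac{pN_0}2\le\frac n{12}.$$
By Doob's inequality, $\Pr(\max_t\Phi_t\ge n/2)\le1/6$.

Call a probe *good* if $U_{i_t,t}^2+K_{i_t,t}\le1$. When $\Phi_t<n/2$, a probe at round $t$ is good, because $i_t$ is a minimizer over at least $n/2$ indices. So with probability at least $1-24/47-1/6>0.3$, there are $N_0$ good probes.

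**Step 4: Change of measure.** Consider the history up to and including the prediction in round $t$, omitting unqueried labels. Its likelihood ratio under $u=\pm f_i/2$ against $u=0$ is
$$\prod_{j<t}\Big(1\pm y_j\frac{f_i^\top x_j}2\Big)^{Z_j}\ge\exp\big(-|U_{i,t}|-K_{i,t}\big).$$
Here we used $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. On a good probe with $i=i_t$, this ratio is at least $e^{-5/4}>1/4$ for both signs.

On a probe, either prediction is a clear mistake for one of the two targets $\pm f_{i_t}/2$. So the expected numbers of clear mistakes, summed over all $2n$ targets, total at least $0.3N_0/4$. For some target the expectation is therefore at least
$$\frac{0.3N_0}{8n}\ge\frac T{640B}.\qquad∎$$

### A.7 Finite Precision

Round every stored entry toward zero with error at most $\nu$. Update (4) is nonexpansive. So, for the same queries, the rounded sketch stays within $(T+1)\nu\sqrt{md}$ of the exact one in Frobenius norm.

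Each query probability then changes by at most $\lambda(T+1)\nu\sqrt d$. The query sequences can be coupled to agree except with probability $\lambda T(T+1)\nu\sqrt d$.

Rounding $w_t$ and $\mu_t$ does not involve the sketch, so Lemma 2 is unaffected. It adds $O(T\nu\sqrt d\,R)$ to (5) and at most $T\nu\sqrt d$ to $\|n_t\|$.

On the good event, all entries are at most $O(\sqrt{md})$ in size. Hence $O(\log(Tmd/\delta))$ bits per entry preserve Theorem 2, with $\varepsilon$ and $\delta$ doubled.

## Appendix B: Related Work

Randomized margin-based queries were analyzed in [15], and OA3 [1] adds class asymmetry, a variance term and a hard budget. Small label bounds under a linear model were obtained in [2], [16]. The closest guarantees to ours are those of Dekel, Gentile and Sridharan [3] for adaptive streams and of Agarwal [4] for generalized linear models. Both maintain a $d\times d$ matrix. The oracle-based method of [17] uses a version space defined by all queried examples. Hopkins et al. [18] study bounded-memory active learning with richer queries than labels.

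The sketches in [1] come from Luo et al. [5]. Guarantees for such sketches, including those for bandits [6], depend on the spectral tail of the data. Ours need no spectral assumption.

Measuring novelty with regressors started from, or trained on, random values is the idea of random network distillation [19] and of the bonuses of Ash et al. [20]. Our sketch is a linear instance of this idea. The theory in [20] uses exact least squares and does not improve on the $d^2$ cost. The ensemble analysis of [21] uses on the order of $d\log T$ members.

Protecting a sketch by randomizing its answers comes from differential privacy [10]. Charging privacy loss only to the affected part of the data appears in [22], and it was used in [23] to pass the quadratic barrier for cardinality sketches. In our setting, the charge falls on one unknown direction, and the learning update itself bounds it through (8).

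Environments that can read an algorithm's state were studied in [24]. The counting in Theorem 4 follows the subspace-packing idea of Dagan, Kur and Shamir [25], whose lower bounds concern the output of one final predictor. Theorem 4 instead bounds online mistakes under a label budget, and Theorem 2 shows that it fails once the state is hidden.
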